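# A SHORT PROOF OF THE CONSTANT-FACTOR APPROXIMATION THEOREM FOR PACKET ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and Teo showed that off-line store-and-forward packet routing on an arbitrary network can be approximated to within a constant factor in polynomial time, with edge queues of constant size. We give a short proof of their theorem that covers both the choice of paths and the construction of the schedule. A greedy procedure first lists several candidate paths for each packet. One halving lemma then does the remaining work: it halves the lists until each packet has a single path, and it halves the time windows in which congestion is controlled until each window is a single step. The only results we import are Hoeffding's inequality and an algorithmic form of the Lovász Local Lemma. The algorithm is deterministic, and the constants are large.

**Key words.** packet routing, approximation algorithms, congestion, dilation, bounded queues, Lovász Local Lemma

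**AMS subject classifications.** 68W25, 68M20, 05D40

## 1. Introduction.

A routing algorithm must decide where each packet travels and when it moves. The main theorem of Srinivasan and Teo [18] says that both decisions can be made efficiently, so that the routing time is within a constant factor of optimal and the queues stay bounded. The known proof uses different machinery for the two decisions. Our purpose is to show that one elementary step, repeated, serves for both.

### 1.1. Packet routing.

We work in the model of [18].

**DEFINITION 1.1** (store-and-forward packet routing). *An instance consists of a directed or undirected graph $G$ with $N$ nodes and $m$ edges, and $K$ packets. Packet $k$ must travel from a node $s_k$ to a node $t_k$, along a path of our choice. Crossing an edge takes one step, and an edge carries at most one packet per step. Between two consecutive crossings, a packet may wait in an edge queue. The* routing time *is the number of steps until all packets have arrived. We write $OPT$ for its minimum when queue sizes are unrestricted.*

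As usual [10, 15], a packet occupies no edge queue before it leaves its source or after it reaches its destination. A waiting packet may be charged to the edge it has just crossed or to the edge it will cross next; our bound holds under either convention.

The *congestion* of a family of paths is the largest number of them that contain a common edge, counted with multiplicity. The *dilation* is the largest number of edges in any one of them. Each is a lower bound on the time needed to route packets along those paths.

### 1.2. Earlier work.

The proof in [18] solves a linear program, decomposes the resulting flow into paths, and removes the long paths by the filtering method of Lin and Vitter [12]. It then applies the rounding theorem of Karp et al. [9], obtaining paths of congestion and dilation $O(OPT)$. To schedule them, it invokes the theorem of Leighton, Maggs, and Rao [10], in the randomized algorithmic form of Leighton, Maggs, and Richa [11]. That theorem routes packets along paths of congestion $C$ and dilation $D$ in $O(C+D)$ steps with bounded queues.

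The scheduling theorem is the harder ingredient, and it has been revisited several times. Scheideler [16], Peis and Wiese [14], and Harris and Srinivasan [7] improved its constants. The simplest proof we know of is due to Rothvoß [15]; it is also the one used in the recent dynamic algorithm of Haeupler et al. [6]. Rothvoß dissects each path into nested blocks with random waiting times. He fixes these times level by level while controlling conditional expected loads, for which he needs upper and lower bounds on conditional crossing probabilities. To bound the queues, he then shifts the blocks against one another and adapts the analysis to edges near block boundaries. The benchmark for a simple proof is thus the path selection of [18], followed by [15], made algorithmic by Moser and Tardos [13].

### 1.3. Our approach.

We maintain one kind of bound throughout: at scale $\ell$, certain counts are at most

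$$b(\ell)=A\,(\ell+\ell^{3/4}),\qquad\text{where } A=10^4. \tag{1.1}$$

Suppose a random experiment makes the expected counts at most $b(\ell)/2$. The room between $b(\ell)/2$ and $b(\ell/2)$ is enough for the Local Lemma, so we can pass to scale $\ell/2$. This works at every scale down to $\ell=1$.

For path selection, the experiment discards half of the candidate paths. For scheduling, it adds a delay that changes slowly along each path and is *exactly uniform at every edge*. This delay is the main simplifying device. Uniformity makes the expected count a one-line calculation, with no exceptional edges near block boundaries, and slow change gives the queue bound in the same pass. We need no linear program, flow decomposition, filtering, or rounding theorem, and no analysis of loads conditioned on earlier levels.

Several of the ideas are borrowed.

- Refining an infeasible schedule by random delays and the Local Lemma, and slowing it down at the end, is the plan of [10].
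- Reserving positions on a path for different scales, according to the largest power of two dividing the position, comes from [15].
- Routing greedily under exponential edge weights is standard; see [2, 5].
- Repeated halving by the Local Lemma appears in Alon's work on graph coloring [1]. Srinivasan [17], who credits an idea of É. Tardos, repeatedly thins fractional solutions with an extension of the lemma.

The paper is organized as follows. Section 2.1 constructs the candidate paths, and section 2.2 proves the halving lemma. We apply the lemma to path selection in section 2.3 and to scheduling in section 2.4. Section 2.5 records two by-products. The results of [18] on covering integer programs are separate, and we do not treat them.

## 2. Routing within a constant factor of optimal.

We prove the following statement, which is Theorem 2.1 of [18] with a deterministic algorithm.

**THEOREM 2.1.** *There are absolute constants $c'$ and $c''$ and a deterministic polynomial-time algorithm with the following property. Given any instance of Definition 1.1 in which each $t_k$ is reachable from $s_k$, the algorithm outputs paths and a schedule with routing time at most $c'\cdot OPT$, in which no edge queue ever holds more than $c''$ packets.*

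We discard packets with $s_k=t_k$ and assume that some packet remains. Sending the packets one at a time shows that $1\le OPT\le KN$.

### 2.1. Candidate paths.

Let $M\ge1$ be the least power of two with $2^M\ge m$, and let $T$ be a guess for $OPT$. We build a list of $M$ paths for each packet, with repetitions allowed. At any moment, let $n(f)$ be the number of paths listed so far that contain the edge $f$, and give $f$ the weight

$$w(f)=\Bigl(1+\frac1{2T}\Bigr)^{n(f)}.$$

The procedure has $M$ rounds. In each round, for $k=1,\dots,K$ in turn, it appends to the list of packet $k$ a lightest $(s_k,t_k)$-path among those with at most $T$ edges, and updates the weights. The Bellman–Ford algorithm finds such a path if one exists, and the path is simple because the weights are positive. We say that the procedure *succeeds* if all these paths exist and together have congestion at most $4TM$.

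**LEMMA 2.2.** *If $T\ge OPT$, the procedure succeeds.*

*Proof.* An optimal routing, with cycles removed, gives paths $P_1^*,\dots,P_K^*$ of congestion and dilation at most $T$. In particular, the required paths exist.

Fix a round. Let $W$ and $W'$ be the total weight of all edges at its start and at its end, and let $w'$ denote the weights at its end. Appending a path $P$ for packet $k$ raises the total weight by $w(P)/(2T)$. Since $P$ is lightest and weights never decrease, $w(P)\le w(P_k^*)\le w'(P_k^*)$. Hence

$$W'-W\le\frac1{2T}\sum_k w'(P_k^*)\le\frac{T\,W'}{2T}, \tag{2.1}$$

that is, $W'\le2W$. The total weight starts at $m$, so it ends at most $m2^M\le 2^{2M}$. As $(1+1/(2T))^{2T}\ge2$, every edge satisfies $2^{n(f)/(2T)}\le w(f)\le2^{2M}$. Thus $n(f)\le4TM$. ∎

We try $T=1,2,4,\dots$ and keep the first value for which the procedure succeeds. From now on, $T$ is this power of two. By Lemma 2.2,

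$$T<2\cdot OPT. \tag{2.2}$$

Since $T<2KN$ and $n(f)\le KM$, the weights have polynomial bit length, and this stage takes polynomial time.

### 2.2. A halving lemma.

We use two general tools. The second is the Local Lemma of Erdős and Lovász [4], in the deterministic version of the Moser–Tardos algorithm due to Chandrasekaran, Goyal, and Haeupler.

**THEOREM 2.3** (see [8]). *If $Z$ is a sum of at most $n$ independent $\{0,1\}$-valued random variables and $\Delta>0$, then $\Pr(Z\ge E[Z]+\Delta)\le\exp(-2\Delta^2/n)$.*

**THEOREM 2.4** (see [3]). *Consider finitely many independent random variables with finite domains, and finitely many events, each determined by a specified set of these variables. Let $d\ge2$ be an integer. Suppose that each event shares variables with at most $d$ events, itself included, and has probability at most $(ed)^{-2}$. Then an assignment avoiding all the events can be found deterministically. The running time is polynomial in $d$, the numbers of variables and events, the largest domain size, and the time needed to compute the probability of an event given the values of any subset of the variables.*

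This is the main sequential theorem of [3] with $\epsilon=1/2$ and $x(\cdot)=1/d$; its hypothesis holds because $(1/d)(1-1/d)^{d-1}\ge1/(ed)$.

We call the underlying independent variables *seeds*. A *count* is a sum of terms, each a $\{0,1\}$-valued function of at most two specified seeds, such that no two terms of the sum have a seed in common. Recall the function $b$ from (1.1).

**LEMMA 2.5** (halving). *Let $\ell\ge2$ be even, and let each seed be uniform on at most $2\ell$ values. Suppose we are given a finite family of counts such that*

(i) *each count has at most $2b(\ell)$ terms and expectation at most $b(\ell)/2$, and*

(ii) *each seed occurs in at most $16\ell^3$ counts.*

*Then we can fix the seeds so that every count is at most $b(\ell/2)$. This takes deterministic time polynomial in $\ell$ and the numbers of seeds and counts.*

*Proof.* Since $b(\ell)\le2A\ell$, a count has at most $4A\ell$ terms and involves at most $8A\ell$ seeds. It therefore shares seeds with at most $d=128A\ell^4$ counts. Next,

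$$b(\ell/2)-b(\ell)/2=(2^{-3/4}-2^{-1})A\ell^{3/4}\ge A\ell^{3/4}/11 .$$

By Theorem 2.3, a count exceeds $b(\ell/2)$ with probability at most $\exp(-A\sqrt\ell/242)\le\exp(-41\sqrt\ell)$. This is at most $(ed)^{-2}$, because

$$2\ln(ed)=2\ln(128eA)+8\ln\ell\le31+8\sqrt\ell\le39\sqrt\ell .$$

So Theorem 2.4 applies. The conditional probabilities it requires are easy to compute. After any seeds are fixed, the terms of a count remain independent. We find the distribution of each term by enumerating at most $(2\ell)^2$ cases, and then convolve. ∎

### 2.3. Path selection.

We first use Lemma 2.5 to shorten the lists of section 2.1.

**LEMMA 2.6.** *In polynomial time, we can select one path from each list so that the selected paths have congestion at most $b(T)$.*

*Proof.* For $\ell=TM,\,TM/2,\dots,T$, we maintain the following invariant: each list has $\ell/T$ paths, and all the listed paths together have congestion at most $b(\ell)$. It holds initially, since $4TM\le b(TM)$.

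Suppose it holds for some $\ell\ge2T$. Split each list into pairs, and toss a fair coin for each pair to decide which of its two paths is kept. These coins are the seeds. For each edge $f$, count the kept paths that contain $f$, using one term for each pair in which $f$ appears. This count has at most $b(\ell)$ terms and expectation at most $b(\ell)/2$. Each coin occurs in at most $2T\le\ell$ counts. Lemma 2.5 now gives the invariant for $\ell/2$.

At $\ell=T$, every list has a single path. ∎

### 2.4. Scheduling.

Each packet now has a simple path with at most $T$ edges, and the congestion is at most $b(T)$. We begin by constructing the random delays.

**LEMMA 2.7.** *For each integer $\ell\ge2$, there is an explicit random sequence $X(1),X(2),\dots$, built from seeds that are uniform on $2\ell$ values, such that*

(a) *each $X(i)$ is uniform on $\{0,\dots,\ell-1\}$;*

(b) *$|X(i)-X(i-1)|\le1$ for $i\ge2$, and $X(i)=X(i-1)$ unless $i$ is an odd multiple of $\ell$;*

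(c) *each $X(i)$ is a function of two seeds, and each seed enters at most $8\ell^2$ of the $X(i)$.*

*Proof.* Take a cycle with positions $0,\dots,2\ell-1$, and label these positions in order by

$$0,\,1,\,\dots,\,\ell-1,\ \ell-1,\,\dots,\,1,\,0 .$$

Each label appears twice, and the labels of adjacent positions differ by at most one. Let the seeds $U_0,U_1,\dots$ be independent uniform positions.

A token moves around the cycle in stages of $2\ell$ ticks. In stage $q$, it walks forward from $U_q$ until it reaches $U_{q+1}$, and then rests. Formally, let $V_q=(U_{q+1}-U_q)\bmod2\ell$. The position of the token at tick $2\ell q+r$, where $0\le r<2\ell$, is

$$\bigl(U_q+\min\{r,V_q\}\bigr)\bmod 2\ell .$$

At $r=2\ell-1$ this equals $U_{q+1}$, so the token moves at most one position per tick, also between stages. Since $U_q$ is uniform and independent of $V_q$, the position is uniform at every tick.

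Let $X(i)$ be the label under the token at tick $\lfloor(i+\ell)/(2\ell)\rfloor$. Then (a) holds. The tick advances between $i-1$ and $i$ only when $i$ is an odd multiple of $\ell$, which gives (b). Finally, stage $q$ uses only $U_q$ and $U_{q+1}$. A seed therefore enters at most $4\ell$ ticks, and each tick serves at most $2\ell$ indices $i$. This gives (c). ∎

Call the traversal by packet $k$ of the $i$th edge of its path a *crossing*. A *timetable* assigns an integer time $\tau_k(i)$ to every crossing; several packets may cross an edge at the same time. For a power of two $\ell\le T$, a timetable is *$\ell$-good* if it has these properties.

- **P1.** Each edge has at most $b(\ell)$ crossings in any $\ell$ consecutive times.
- **P2.** Each gap $\tau_k(i)-\tau_k(i-1)$, $i\geq 2$, lies in $\{1,2,3\}$, and equals $2$ unless $2\ell$ divides $i$.
- **P3.** $2i\le\tau_k(i)\le2i+2(T-\ell)$ for every crossing.

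The timetable $\tau_k(i)=2i$ is $T$-good, since each edge has at most $b(T)$ crossings in all.

**LEMMA 2.8.** *If $\ell\ge2$, an $\ell$-good timetable can be turned into an $(\ell/2)$-good timetable in polynomial time.*

*Proof.* Give each packet $k$ an independent copy $X_k$ of the sequence in Lemma 2.7, and put

$$\tau'_k(i)=\tau_k(i)+X_k(i).$$

Properties P2 and P3 hold for $\tau'$ at scale $\ell/2$, whatever the seeds are. Indeed, a gap changes only if $i$ is an odd multiple of $\ell$; such a gap was $2$, and it changes by at most one. Also, $X_k(i)\ge0$ and $2(T-\ell)+X_k(i)\le2(T-\ell/2)$.

It remains to secure P1. For an edge $f$ and a set $I$ of $\ell/2$ consecutive integers, let $Z_{f,I}$ be the number of crossings of $f$ whose new time lies in $I$. Write it as a sum of indicators, one for each crossing of $f$ that can land in $I$, that is, whose old time lies in $I-\{0,\dots,\ell-1\}$. No path repeats an edge, so these indicators belong to different packets. Thus $Z_{f,I}$ is a count.

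The old times in question lie in an interval of fewer than $2\ell$ integers. By P1, the count has at most $2b(\ell)$ terms. By Lemma 2.7(a) and P1,

$$E[Z_{f,I}]=\sum_{u\in I}\frac{\#\{\text{crossings of } f \text{ with old time in }(u-\ell,\,u]\}}{\ell}\le\frac\ell2\cdot\frac{b(\ell)}{\ell}=\frac{b(\ell)}2 .$$

Each crossing can land in fewer than $2\ell$ of the sets $I$, and each seed enters at most $8\ell^2$ crossings. So each seed occurs in at most $16\ell^3$ counts. There are at most $2\ell KT$ counts with at least one term, and at most $2KT$ seeds are used. By Lemma 2.5, we can fix the seeds in polynomial time so that every $Z_{f,I}$ is at most $b(\ell/2)$. ∎

*Proof of Theorem 2.1.* Select paths by Lemmas 2.2 and 2.6. Apply Lemma 2.8 for $\ell=T,T/2,\dots,2$ to obtain a $1$-good timetable $\tau$. Its times lie between $1$ and $4T$, and its gaps lie in $\{1,2,3\}$. At most $c=b(1)=2A$ packets cross any edge at any one time.

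Replace each time $t$ by a *phase* of $c$ steps. In phase $t$, let each edge carry, one after another, the packets that $\tau$ assigns to it at time $t$. All gaps are positive, so each packet crosses its edges in the correct order, and the schedule is feasible. By (2.2), the routing time is at most $4cT<8c\cdot OPT$.

Now consider a packet that waits between two crossings during phase $t$. Since its gap is at most $3$, it crossed its previous edge in one of the phases $t-3,\dots,t$, and it crosses its next edge in one of the phases $t,\dots,t+3$. An edge carries at most $4c$ packets in four phases. Hence no edge queue holds more than $4c$ packets, under either convention of section 1.1.

The theorem follows with $c'=8c$ and $c''=4c$. ∎

*Remark.* The algorithm is deterministic only because we quote [3]. One can instead use the algorithm of [13], which repeatedly resamples the seeds of a count that is too large. This gives the same guarantees in expected polynomial time, and no conditional probabilities have to be computed.

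### 2.5. Extensions.

Two related known results follow from the same argument.

*Prescribed paths.* Section 2.4 uses only that no path repeats an edge, that the dilation is at most $T$, and that the congestion is at most $b(T)$. Given edge-simple paths of congestion $C$ and dilation $D$, take $T$ to be the least power of two that is at least $\max\{C,D\}$. We obtain a schedule of length $O(C+D)$ with bounded queues, which is the theorem of [10, 11].

*Fractional solutions.* Suppose that each packet has a probability distribution on its paths, with expected length at most $L$, and that the expected number of paths on each edge is at most $L$. Condition each path on having at most $2L$ edges. By Markov's inequality, this at most doubles the expected number of paths on an edge. If the $P_k^*$ are drawn from the conditioned distributions, the proof of (2.1) holds in expectation whenever $T\ge2L$. Our algorithm therefore stops at some $T<4L$ and routes in $O(L)$ steps with bounded queues, without being told the distributions. This recovers Theorem 2.4 of [18].

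## 3. Conclusion.

We have derived the constant-factor approximation theorem for off-line packet routing, including its bound on the queues, from a greedy construction and one halving lemma. Path selection and scheduling differ only in the random experiment given to that lemma.

We chose the constants to keep the calculations short, and they are far larger than those in [7, 14, 16]. It would be interesting to know whether uniform, slowly changing delays can also give competitive constants. Our algorithm is centralized, so it does not address the question, raised in [18], of a distributed algorithm with a constant approximation ratio.
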